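# Sharp Iteration Bounds for Trust Region Minimization of Convex Functions Using Two-Dimensional Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd, Schnabel, and Shultz approximate the solution of the trust region problem by minimizing over a plane. They showed that on a single problem this can lose almost all of the optimal reduction, but they observed almost no loss over complete runs of a minimization algorithm. We determine the worst case over complete runs. We treat a basic trust region algorithm with exact Hessians, applied to convex functions with a bounded level set and a bounded, Lipschitz continuous Hessian. Exact steps are known to reach accuracy $\epsilon$ in $O(\epsilon^{-1/2})$ iterations. For the plane spanned by the gradient and the Newton direction, we show that the worst case has order $\epsilon^{-1}$, already in three variables. If the shift those authors propose for nearly singular Hessians is applied whenever it exceeds the smallest eigenvalue, the worst case has order exactly $\epsilon^{-3/4}$. This order is attained in six variables, by iterates that follow a curve of von Koch type. Finally, a shift that is carried from one iteration to the next recovers the bound $O(\epsilon^{-1/2})$, using one factorization per iteration and $O(\log(1/\epsilon))$ additional factorizations in all.

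## 1. Introduction.

This paper concerns algorithms that minimize a function $f$ by repeatedly solving, exactly or approximately, the trust region problem

$$\text{minimize } \{g^Ts+\tfrac12 s^TBs : \|s\|\le\Delta\}, \tag{1.1}$$

where $g$ and $B$ are the gradient and Hessian of $f$ at the current iterate, and $\Delta>0$. We ask how many iterations may be needed if (1.1) is solved only over a two-dimensional subspace, and we answer this question for smooth convex functions with a bounded level set.

A method for (1.1) is called $\tau$-optimal if it always obtains the fraction $\tau$ of the optimal reduction in the quadratic model. The method of Moré and Sorensen [1983] is of this kind, and it may need several matrix factorizations for one step. Shultz, Schnabel, and Byrd [1985], extending the dogleg method of Powell [1970], minimize instead over a plane. For positive definite $B$ the plane is spanned by $g$ and $B^{-1}g$. For singular or nearly singular $B$, the second vector is replaced by $(B+\alpha_gI)^{-1}g$, where $\alpha_g\Delta^2$ is a fixed multiple of the reduction available along the gradient. Two-dimensional steps have since been adopted for large problems, for example by Branch, Coleman, and Li [1999].

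Byrd, Schnabel, and Shultz [1988] compare this approach with the exact one. Their Example 1 shows that it is not $\tau$-optimal for any $\tau>0$. Yet it satisfies the same global and local convergence theorems as the exact step, and in their tests the two need about the same number of iterations. This leaves open whether a poor step is an isolated event, or can recur throughout a run.

Later work gives two bounds on the number of iterations needed to come within $\epsilon$ of the minimum of a convex function. Grapiglia, Yuan, and Yuan [2016] obtain $O(\epsilon^{-1})$ for steps that achieve the usual gradient decrease. For Lipschitz continuous Hessians, Sirotenko [2026] obtains $O(\epsilon^{-1/2})$ for $\tau$-optimal steps, matching the bound of Nesterov and Polyak [2006] for cubic regularization. Only the first bound applies to two-dimensional steps. We know of no better upper bound for them on this class of functions, and of no lower bound that separates them from exact steps.

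Our main result is that the shift $\alpha_g$, which was introduced to cope with singularity, changes the order of the worst case. Without it the order is $\epsilon^{-1}$. If it is used whenever it exceeds the smallest eigenvalue of $B$, the order is exactly $\epsilon^{-3/4}$. Thus poor steps can recur, and both versions fall short of the exact step, but by different amounts. We also show that another choice of shift gives $O(\epsilon^{-1/2})$, so the loss is not caused by the restriction to two dimensions itself.

Section 2 describes the algorithm and states the results. Section 3 proves the upper bounds, and Section 4 constructs the examples that give the lower bounds. Section 5 discusses the scope of the results.

## 2. The Algorithm and Its Step Computing Functions.

We begin with notation. In what follows $B$ is positive semi-definite and $g\ne0$.

$\|\cdot\|$ is the Euclidean norm, or the operator norm it induces. The smallest eigenvalue of $B$ is $\lambda_1(B)$, and $[u,v]$ is the span of $u$ and $v$.

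For $s\in R^n$, let $pred(s)=-g^Ts-\frac12s^TBs$. Let $pred_*$ be its maximum over $\|s\|\le\Delta$, and let $pred_g$ be its maximum over the multiples of $g$ in this ball.

For $\sigma\ge0$ such that $B+\sigma I$ is positive definite, let $s(\sigma)$ solve

$$\text{maximize }\{pred(s): \|s\|\le\Delta,\ s\in[\,g,\ (B+\sigma I)^{-1}g\,]\}.$$

Computing $s(\sigma)$ takes one factorization, and $pred(s(\sigma))\ge pred_g$.

As in equation (3.4) of Byrd, Schnabel, and Shultz [1988], fix $c_2>0$ and let

$$\alpha_g=\frac{pred_g}{c_2\Delta^2}.$$

We consider three ways of computing the step.

**Step P.** Take $s(0)$. This requires $B$ to be positive definite.

**Step S.** If $\lambda_1(B)<\alpha_g$, take $s(\alpha_g)$. Otherwise take either $s(0)$ or $s(\alpha_g)$.

**Step M.** Keep a number $q$ from one iteration to the next, starting from $q=\|\nabla f(x_0)\|\Delta_0$. Compute $s=s(q/\Delta^2)$. As long as $pred(s)<q/2$, halve $q$ and recompute $s$.

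The letters P and S follow Byrd, Schnabel, and Shultz [1988]. That paper does not say how small $\lambda_1(B)$ must be for the shift to be used, and the threshold in Step S is our choice. It matters only for the upper bound. Step M ("memory") is introduced here.

**The Trust Region Algorithm.**

Let $0<\eta_1<\eta_2<1$, $x_0\in R^n$, and $\Delta_0>0$ be given. At iteration $k$, compute a step $s_k$ for $g=\nabla f(x_k)$, $B=\nabla^2f(x_k)$, and $\Delta=\Delta_k$. Let $pred_k=pred(s_k)$ and $ared_k=f(x_k)-f(x_k+s_k)$.

If $ared_k/pred_k<\eta_1$, reject the step: $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.

If $\eta_1\le ared_k/pred_k<\eta_2$, set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\Delta_k$.

If $ared_k/pred_k\ge\eta_2$, set $x_{k+1}=x_k+s_k$ and choose any $\Delta_{k+1}\in[\Delta_k,2\Delta_k]$.

Let $\mathcal F(L,H,D)$ be the set of pairs $(f,x_0)$, in any dimension $n$, such that $f$ is convex and twice continuously differentiable on $R^n$,

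$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|\qquad\text{for all }x,y,$$

and $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$. Let $f_*$ be the minimum of $f$, and let $N(\epsilon)$ be the first $k$ with $f(x_k)-f_*\le\epsilon$.

**Theorem 1.** Let $L,H,D,\Delta_0>0$. There are a constant $C$, depending only on $\eta_1$ and $c_2$, and an $\epsilon_0>0$, depending also on $L,H,D,\Delta_0$, such that the following hold for all $0<\epsilon\le\epsilon_0$ and all $(f,x_0)\in\mathcal F(L,H,D)$.

(a) With Step P, if the Hessians at the iterates are positive definite, $N(\epsilon)\le C\,LD^2\epsilon^{-1}$.

(b) With Step S, $N(\epsilon)\le C\,L^{1/2}H^{1/4}D^{7/4}\epsilon^{-3/4}$.

(c) With Step M, $N(\epsilon)\le C\,H^{1/2}D^{3/2}\epsilon^{-1/2}$, and the number of factorizations is at most $N(\epsilon)+O(\log(1/\epsilon))$.

Part (a) is the known $O(\epsilon^{-1})$ bound, included for comparison. The next theorem shows that (a) and (b) are sharp, including their dependence on $L$, $H$, and $D$.

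**Theorem 2.** There is a constant $c>0$, depending only on $\eta_1,\eta_2,c_2$, such that the following hold for any $L,H,D,\Delta_0>0$ and each sufficiently small $\epsilon>0$.

(a) There is a pair $(f,x_0)\in\mathcal F(L,H,D)$, with $n=3$ and $\nabla^2f$ positive definite everywhere, for which Step P gives $N(\epsilon)\ge c\,LD^2\epsilon^{-1}$. On the same pairs, for any fixed $\tau>0$, the number $N(\epsilon)$ for $\tau$-optimal steps is bounded independently of $\epsilon$.

(b) There is a pair $(f,x_0)\in\mathcal F(L,H,D)$, with $n=6$, for which Step S gives $N(\epsilon)\ge c\,L^{1/2}H^{1/4}D^{7/4}\epsilon^{-3/4}$.

The dimension in (a) is the least possible, since Step P solves (1.1) exactly when $n\le2$. In (b), the Hessian is singular at each of the iterations counted. Hence that lower bound holds for every rule that uses $s(\alpha_g)$ at singular Hessians, whatever its threshold.

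## 3. Upper Bounds on the Number of Iterations.

The first lemma describes what a shifted plane achieves.

**Lemma 1.** Let $q>0$, and let $0\le\sigma\le q/\Delta^2\le\lambda_1(B)+\sigma$. Put $\phi=g^T(B+\sigma I)^{-1}g$. Then

$$pred(s(\sigma))\ge\tfrac12\min\{\phi,\sqrt{q\phi}\}, \tag{3.1}$$

$$pred(u)\le\tfrac12\phi+\tfrac12\,q\|u\|^2/\Delta^2\qquad\text{for all }u\in R^n. \tag{3.2}$$

**Proof.** Let $v=(B+\sigma I)^{-1}g$. Since $v^T(B+\sigma I)v=\phi$, we have $v^TBv\le\phi$ and $\|v\|^2\le\phi\Delta^2/q$. So the step $-tv$ with $t=\min\{1,\sqrt{q/\phi}\}$ is feasible, and $pred(-tv)\ge t\phi-\frac12t^2\phi\ge\frac12t\phi$. This gives (3.1). Inequality (3.2) holds because the maximum of $pred(u)-\frac12\sigma\|u\|^2$ over $R^n$ is $\frac12\phi$. □

For the rest of this section let $(f,x_0)\in\mathcal F(L,H,D)$, and write

$$\delta_k=f(x_k)-f_*,\qquad\gamma_k=\delta_k/D,\qquad r(\gamma)=\min\{D,\sqrt{\gamma/H}\}.$$

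We have $\delta_0\le\frac12LD^2$. Convexity gives $\|\nabla f(x_k)\|\ge\gamma_k$, so the standard estimate for the best gradient step yields

$$pred_g\ge\tfrac12\min\{\gamma_k\Delta_k,\ \gamma_k^2/L\}. \tag{3.3}$$

We also need a familiar consequence of convexity; compare Nesterov and Polyak [2006] and Sirotenko [2026]. Let $x_*$ minimize $f$, let $0\le\ell\le r(\gamma_k)$, and put $u=(\ell/D)(x_*-x_k)$. Then $f(x_k+u)\le f(x_k)-\gamma_k\ell$, and the error of the model at $u$ is at most $H\ell^3/6\le\gamma_k\ell/6$. Thus

$$\|u\|\le\ell,\qquad pred(u)\ge\tfrac56\gamma_k\ell. \tag{3.4}$$

The next lemma adapts the usual counting argument (see Cartis, Gould, and Toint [2022]) so that it covers all three steps.

**Lemma 2.** Let $p(\gamma)$ be positive and nondecreasing for $\gamma>0$, with $p(\gamma)\le\gamma r(\gamma)$, and put $b(\gamma)=(p(\gamma)/H)^{1/3}$. Suppose that for some $c_0>0$, whenever $\delta_k>0$,

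$$pred_k\ge c_0\min\Big\{\gamma_k\min_{j\le k}\Delta_j,\ \ p(\gamma_k)\Big\}. \tag{3.5}$$

Then there are $c_1,C>0$, depending only on $c_0$ and $\eta_1$, such that $\Delta_k\ge\min\{\Delta_0,c_1b(\gamma_k)\}$ whenever $\delta_k>0$, and

$$N(\epsilon)\le1+\max\Big\{0,\log_2\frac{\Delta_0}{c_1b(\epsilon/D)}\Big\}+C\sum_{i\ge0,\ 2^i\epsilon<\delta_0}\Big(\frac D{\Delta_0}+\frac{2^i\epsilon}{p(2^i\epsilon/D)}\Big). \tag{3.6}$$

**Proof.** Choose $c_1\in(0,1]$ with $\frac43c_1^2\le(1-\eta_1)c_0$, and let $m_k=\min\{\Delta_0,c_1b(\gamma_k)\}$. The sequence $m_k$ is nonincreasing, and $\Delta_0\ge m_0$.

Suppose $\Delta_j\ge m_j$ for all $j\le k$, and write $p,b$ for $p(\gamma_k),b(\gamma_k)$. From $p^2\le\gamma_k^3/H$ we get $\gamma_k\ge p/b$. Since also $m_k\le b$, (3.5) gives $pred_k\ge c_0m_kp/b$. If $\Delta_k\ge2m_k$, then $\Delta_{k+1}\ge m_k$. Otherwise,

$$|ared_k-pred_k|\le\tfrac16H\Delta_k^3\le\tfrac43c_1^2Hb^2m_k=\tfrac43c_1^2m_kp/b\le(1-\eta_1)\,pred_k,$$

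so the step is accepted and $\Delta_{k+1}\ge\Delta_k\ge m_k$. The bound on the radii follows by induction.

Each accepted step therefore reduces $f$ by at least $\eta_1c_0\min\{\gamma_k\Delta_0,\,c_1p(\gamma_k)\}$. The steps with $2^i\epsilon<\delta_k\le2^{i+1}\epsilon$ reduce $f$ by at most $2^{i+1}\epsilon$ in total. So the number of accepted steps is at most a constant times the sum in (3.6). As long as $\delta_k>\epsilon$, we have $\Delta_k\ge\min\{\Delta_0,c_1b(\epsilon/D)\}$. Hence the number of rejections before iteration $k$ exceeds the number of acceptances by at most the logarithmic term in (3.6). □

Suppose in addition that $p(\gamma)=a\gamma^{1+\beta}$ for all small $\gamma$, where $\beta\ge\frac12$. The sum in (3.6) has $O(\log(1/\epsilon))$ terms. Apart from a bounded number of bounded terms, the quantities $2^i\epsilon/p(2^i\epsilon/D)$ form a geometric sequence with ratio $2^{-\beta}$. Therefore

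$$N(\epsilon)\le4C\,a^{-1}D^{1+\beta}\epsilon^{-\beta}+O(\log(1/\epsilon)), \tag{3.7}$$

uniformly over $\mathcal F(L,H,D)$.

**Proof of Theorem 1.** (a) By (3.3), condition (3.5) holds with $p(\gamma)=\min\{\gamma^2/L,\gamma r(\gamma)\}$. Apply (3.7) with $a=1/L$ and $\beta=1$.

(b) We verify (3.5) with

$$p(\gamma)=\min\big\{\gamma r(\gamma),\ \sqrt{\gamma^3r(\gamma)/L}\,\big\}.$$

Drop the index $k$, write $r=r(\gamma)$, and put $q=\alpha_g\Delta^2=pred_g/c_2$. Both choices allowed in Step S satisfy the hypothesis of Lemma 1.

If $q\ge\gamma\Delta$, or if $\gamma\Delta\le\gamma^2/L$, then $pred_g\ge\min\{c_2,\frac12\}\gamma\Delta$, and (3.5) holds. In the remaining case, (3.3) gives

$$\frac{\gamma^2}{2c_2L}\le q<\gamma\Delta.$$

Take $\ell=\min\{r,\gamma\Delta^2/q\}$ in (3.4). By (3.2),

$$\phi\ge\tfrac53\gamma\ell-q\ell^2/\Delta^2\ge\tfrac23\gamma\ell=\tfrac23\min\{\gamma r,\ \gamma^2\Delta^2/q\}.$$

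Since $\gamma^2\Delta^2/q\ge\gamma\Delta$, (3.1) now gives

$$pred_k\ge\tfrac13\min\{\gamma\Delta,\ \gamma r,\ \sqrt{q\gamma r}\}\ge\tfrac13\min\Big\{\gamma\Delta,\ \gamma r,\ \sqrt{\gamma^3r/(2c_2L)}\Big\}.$$

This proves (3.5). For small $\gamma$ we have $p(\gamma)=L^{-1/2}H^{-1/4}\gamma^{7/4}$, and (3.7) gives the result.

(c) If $pred(s)<q/2$, then $\phi<q$ by (3.1), and so $pred_*<q$ by (3.2). Thus the halving terminates, and any halving leaves $q>\frac12pred_*$. The initial $q$ is at least the initial $pred_*$. Writing $pred_{*,j}$ for the optimal reduction at iteration $j$, and using (3.4), we find at iteration $k$ that

$$pred_k\ge\frac q2\ge\frac14\min_{j\le k}pred_{*,j}\ge\frac5{24}\,\gamma_k\min\Big\{\min_{j\le k}\Delta_j,\ r(\gamma_k)\Big\}. \tag{3.8}$$

This is (3.5) with $p(\gamma)=\gamma r(\gamma)$, so (3.7) applies with $a=H^{-1/2}$ and $\beta=\frac12$.

Initially $q\le LD\Delta_0$. By (3.8) and the bound on the radii in Lemma 2, $q$ stays above a fixed multiple of $\epsilon^{3/2}$ while $\delta_k>\epsilon$. Hence there are $O(\log(1/\epsilon))$ halvings, each of which costs one additional factorization. □

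The source of the exponent $3/4$ is visible in part (b). With a large enough radius, the gradient step guarantees a reduction of order $\gamma^2$ and the exact step one of order $\gamma^{3/2}$. Step S guarantees their geometric mean.

## 4. Examples of Slow Convergence.

In both examples the algorithm meets essentially the same poor subproblem at each iteration. As in Example 1 of Byrd, Schnabel, and Shultz [1988], that subproblem has three eigenvalues of very different sizes. The largest spoils the gradient direction and the smallest spoils the second direction, while the useful direction belongs to the middle one. The stiff variable changes sign at each step, as in the zigzag of steepest descent studied by Akaike [1959].

Throughout this section $\rho=(\eta_1+\eta_2)/2$. To bound the level sets, fix a convex $C^\infty$ function $\Omega$ on $R$ with $\Omega=0$ on $(-\infty,1]$ and $\Omega'=3$ on $[2,\infty)$. For positive numbers $\gamma$ and $R$, let

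$$W_R(u)=\gamma R\,\Omega(\|u\|/R).$$

This function is smooth, convex, and nonnegative. It vanishes for $\|u\|\le R$ and satisfies $W_R(u)\ge3\gamma(\|u\|-2R)$. Its second and third derivatives are bounded by constant multiples of $\gamma/R$ and $\gamma/R^2$.

### Example 1 (Step P; proof of Theorem 2(a))

Let $R=D/8$, $\gamma=5\epsilon/R$, and $\zeta=1/\rho-1$. Let $\Delta=2^{-j}\Delta_0$, where $j\ge0$ is the least integer for which $\Delta\le R$. All limits are taken as $\gamma\to0$. Define

$$\alpha=\frac{2\zeta\gamma^2}{L\Delta^2},\qquad g_1=\gamma\sqrt{\frac{L-2\alpha}{L+2\alpha}},\qquad a=\frac{2g_1}L,\qquad t=\frac{2\gamma}L,$$

$$d=\sqrt{\Delta^2-a^2-t^2},\qquad g_3=\alpha d.$$

Then $g_1/\gamma\to1$, $d\to\Delta$, and $g_3d=\gamma t(\zeta+o(1))$.

Fix an even convex $C^\infty$ function $h$ with $h(y)=|y|$ for $|y|\ge\frac14$. Note that $h(y)\ge|y|$ everywhere. For $\mu\ge0$ and $u=(u_1,u_2)$, let

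$$f_\mu(w,u)=\tfrac12Lw^2+\gamma u_1+g_3d\,h(u_2/d)+W_R(u)+\tfrac12\mu u_1^2+\tfrac12\mu^2u_2^2,$$

and let $x_0=(g_1/L,\ 0,\ d/2)$.

On the open set where $\|u\|<R$ and $|u_2|>d/4$, the Hessian is $diag(L,\mu,\mu^2)$. There the plane of Step P is spanned by $g$ and $diag(\mu^2/L,\mu,1)\,g$. These vectors remain independent at $\mu=0$, where they span the plane containing $g$ and the third coordinate axis. We first follow the algorithm for $\mu=0$, using this limiting plane. Since $g_3\neq0$ and the third eigenvalue is zero, every solution of the two-dimensional problem lies on the boundary of the trust region. The solution set is convex, so the solution is unique.

At $x_0$ the gradient is $g=(g_1,\gamma,g_3)$. The vector $s=-(a,t,d)$ lies in the plane and has length $\Delta$. Moreover,

$$g+(B+\alpha I)s=\big(-g_1(1+2\alpha/L),\ \gamma(1-2\alpha/L),\ 0\big)$$

is orthogonal to the plane, by the choice of $g_1$. Hence $s$ is the step for the radius $\Delta$. It leads to $(-g_1/L,-t,-d/2)$, with

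$$ared=\gamma t,\qquad pred=\gamma t+g_3d=\gamma t(1+\zeta+o(1)).$$

The ratio tends to $\rho$, so the step is accepted and the radius is unchanged. By symmetry, the same happens at each subsequent iteration, and the algorithm visits the points

$$\big((-1)^kg_1/L,\ -kt,\ (-1)^kd/2\big),\qquad0\le k\le K=\lfloor R/(2t)\rfloor.$$

We must also check that the $j$ larger radii $\Delta'\ge2\Delta$, which are tried first at $x_0$, are rejected. For such a radius, write the step as $-(yg_1,y\gamma,d')$. Then $pred=Y(y)+g_3d'$, where $Y(y)=y(g_1^2+\gamma^2)-\frac12Ly^2g_1^2$. The maximum of $Y$ is $\gamma t(1+o(1))$, attained at $y_*=(2+o(1))/L$. The optimal step has $0\le y\le y_*$ and lies on the boundary, so $d'\to\Delta'$. Therefore

$$ared\le Y(y)-g_3(d'-d)\le\gamma t(1-\zeta+o(1)),\qquad pred\ge\gamma t(1+\zeta+o(1)).$$

The ratio is at most $\max\{0,2\rho-1\}+o(1)$, which is less than $\eta_1$.

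Now fix a small $\gamma$. In the first $j+K$ iterations, every subproblem has a unique solution, and no ratio equals $\eta_1$ or $\eta_2$. The plane and the model depend continuously on the iterate and on $\mu$. So for small $\mu>0$, the algorithm with Step P makes the same decisions on $f_\mu$, and its iterates tend to those above as $\mu\to0$. We take $f=f_\mu$ for a sufficiently small $\mu>0$.

For small $\gamma$ and $\mu$, we have $\|\nabla^2f\|\le L$. Since $g_3/d^2=O(\gamma^2)$, the Hessian has Lipschitz constant at most $H'=C'\epsilon/D^3\le H$, where $C'$ is an absolute constant. Also,

$$f(x_0)\le\gamma R,\qquad f(w,u)\ge\tfrac12Lw^2+2\gamma\|u\|-6\gamma R.$$

On the level set, then, $\|u\|\le\frac72R$ and $w=o(1)$. Thus $(f,x_0)\in\mathcal F(L,H',D)\subset\mathcal F(L,H,D)$, and $\delta_0\le7\gamma R=35\epsilon$.

After at most $K/2$ accepted steps, $f$ still exceeds its value after $K$ accepted steps by at least $(\frac14-o(1))\gamma R>\epsilon$. Hence $N(\epsilon)\ge K/2\ge LD^2/(3000\,\epsilon)$ for small $\epsilon$.

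Finally, by (3.4), a $\tau$-optimal step satisfies (3.5) with $p(\gamma)=\gamma r(\gamma)$ and $c_0=5\tau/6$. Apply Lemma 2 with $H'$ in place of $H$. For arguments of at least $\epsilon/D$, both $r$ and $b$ are at least a fixed multiple of $D$, and the sum in (3.6) has at most six terms. So for such steps $N(\epsilon)$ is bounded independently of $\epsilon$. □

### Repeating a subproblem

The example for Step S is harder. The proof of Theorem 1(b) suggests that the useful direction should have slope of order $\gamma$ and curvature of order $\gamma^{1/2}$ at every iterate. Along a straight path, that much curvature would soon exhaust the slope. We avoid this by turning the useful direction slightly at each step.

Slow examples are commonly built by interpolating prescribed derivatives, as in Cartis, Gould, and Toint [2010], and by smoothing maxima of affine functions, as in Agarwal and Hazan [2018]. To keep both convexity and a fixed dimension, we turn along a fractal curve, in the spirit of Whitney [1935].

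We use the following result of Assouad [1983]: the interval $[0,1]$ with the metric $|x-y|^{1/2}$ has a bi-Lipschitz embedding in $R^3$. After scaling and inverse stereographic projection, it provides a constant $a_0>0$ and a map $z$ from $[0,1]$ to the unit sphere of $R^4$ such that

$$a_0|x-y|\le\|z(x)-z(y)\|^2\le|x-y|. \tag{4.1}$$

The dimension of this embedding affects only the number of variables in the example.

**Lemma 3.** For each $\theta_0\in(0,\frac12]$ there are constants $\chi\in(0,\theta_0]$ and $C_0\ge1$ with the following property. Let $\gamma,\lambda,t,d>0$, and suppose that

$$t\le\chi d,\qquad0\le g_3\le\chi\gamma t/d,\qquad\theta_0\le\theta\le1-\theta_0.$$

Put $R=d^2/t$. Then there are a convex $C^\infty$ function $F$ of five variables, an integer $K\ge R/(C_0t)$, and pairs of orthonormal vectors $v_k,e_k$ such that the points $u_0=0$, $u_{k+1}=u_k-tv_k-de_k$ satisfy, for $0\le k\le K$,

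$$F(u_k)=-k\theta\gamma t,\qquad\nabla F(u_k)=\gamma v_k+g_3e_k,\qquad\nabla^2F(u_k)=\lambda v_kv_k^T. \tag{4.2}$$

For all $u$,

$$\|\nabla^2F(u)\|\le C_0\Big(\lambda+\frac\gamma d\Big),\quad\|\nabla^3F(u)\|\le C_0\Big(\frac{\lambda^2}\gamma+\frac\gamma{d^2}\Big),\quad F(u)\ge\gamma(\|u\|-C_0R). \tag{4.3}$$

In addition,

$$\|\nabla F(u_1)-\gamma v_0\|\le3\gamma t/d,\qquad\nabla F(u_1)^Te_0\le0. \tag{4.4}$$

**Proof.** Let $A=\max\{5,2/a_0\}$ and $\chi=\theta_0/(6A^2)$, so that $\chi\le1/300$. Define a small angle $\psi>0$, its chord $b$, and the integer $K$ by

$$\tan(\psi/2)=(1-\theta)t/d,\qquad b=2\sin(\psi/2),\qquad K=\lfloor\chi/b^2\rfloor.$$

Then $\theta_0t/d\le b\le2t/d\le2\chi$. It follows that $K\ge\chi/(2b^2)\ge\chi R/(8t)$ and $(K+1)b^2\le1$.

*The directions.* For $0\le k\le K+1$, let $z_k=z(kb^2)$ and $v_k=(z_k\cos\varphi_k,\ \sin\varphi_k)$, with angles $\varphi_k\in[-\psi,\psi]$ to be chosen. These are unit vectors, and

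$$\|v_j-v_k\|^2=4\sin^2\frac{\varphi_j-\varphi_k}2+\cos\varphi_j\cos\varphi_k\,\|z_j-z_k\|^2. \tag{4.5}$$

Start with $\varphi_0=0$. Given $\varphi_k$, the distance $\|v_{k+1}-v_k\|$ is at most $b$ if $\varphi_{k+1}=\varphi_k$, and at least $b$ if $\varphi_{k+1}=\varphi_k\pm\psi$. One of the last two values lies in $[-\psi,\psi]$. So we can choose $\varphi_{k+1}\in[-\psi,\psi]$ with $\|v_{k+1}-v_k\|=b$.

Write $m=|j-k|$. Since $\sin\psi\le b$ and $\cos^2\psi\ge\frac12$, (4.1) and (4.5) give

$$A^{-1}mb^2\le\|v_j-v_k\|^2\le Amb^2. \tag{4.6}$$

The angle between $v_k$ and $v_{k+1}$ is $\psi$, so $e_k=(v_k\cos\psi-v_{k+1})/\sin\psi$ is a unit vector orthogonal to $v_k$.

*The points.* Let $\ell=d/\sin\psi$. Then $\frac12\ell b^2=\ell(1-\cos\psi)=(1-\theta)t$, and so $tv_k+de_k=\ell(v_k-v_{k+1})+\theta tv_k$. Summing,

$$u_k=\ell(v_k-v_0)-\theta t\sum_{i<k}v_i.$$

Since $\ell\le2R/\theta_0^2$ and $Kt\le\chi R/\theta_0^2$, we have $\|u_k\|<R'=5R/\theta_0^2$ for $k\le K$. For $j,k\le K$ with $j\ne k$,

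$$v_k^T(u_k-u_j)=\tfrac12\ell\|v_k-v_j\|^2+(j-k)\theta t+E_{jk},\qquad|E_{jk}|\le\tfrac12A\chi mt, \tag{4.7}$$

because $0\le1-v_k^Tv_i\le\frac12AKb^2\le\frac12A\chi$ for $i\le K$. By (4.6), the first term on the right of (4.7) lies between $\theta_0mt/A=6A\chi mt$ and $Amt$. We also have $|v_k^T(u_k-u_j)|\le(A+1)mt$ and $\|u_k-u_j\|\le2md$.

*Two convex interpolants.* For each choice of sign, define the affine functions

$$l_k^\pm(u)=-k\theta\gamma t+\big((1\pm\chi)\gamma v_k+g_3e_k\big)^T(u-u_k),\qquad0\le k\le K.$$

In the difference $l_j^\pm(u_j)-l_k^\pm(u_j)$, the term $(j-k)\theta\gamma t$ cancels by (4.7). The estimates above leave

$$l_j^\pm(u_j)-l_k^\pm(u_j)\ge\chi m\gamma t\big(6A-\tfrac12A-(A+1)-2\big)\ge\chi m\gamma t.$$

On the other hand, $\|\nabla l_j^\pm-\nabla l_k^\pm\|\le2\gamma mb+2g_3\le6m\gamma t/d$. Hence $\max_kl_k^\pm$ coincides with $l_j^\pm$ on the ball of radius $\chi d/6$ about $u_j$.

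Let $F^\pm$ be the convolution of $\max_kl_k^\pm$ with a fixed even $C^\infty$ probability density, scaled to have support in the ball of radius $\chi d/12$. Then $F^\pm$ is convex and equals $l_j^\pm$ near $u_j$. Its gradient has norm at most $2\gamma$. Its second and third derivatives are $O(\gamma/d)$ and $O(\gamma/d^2)$, with constants that depend only on $\theta_0$.

*The curvature.* Let $M=\chi^2\gamma^2/\lambda$, and define

$$\tilde F=M\log\frac{e^{F^+/M}+e^{F^-/M}}2=\frac{F^++F^-}2+M\log\cosh\frac{F^+-F^-}{2M}.$$

The first expression shows that $\tilde F$ is convex. Near $u_k$, the function $\frac12(F^++F^-)$ is affine and $\frac12(F^+-F^-)=\chi\gamma v_k^T(u-u_k)$. So the second expression shows that $\tilde F$ satisfies (4.2).

The first three derivatives of $\log\cosh$ are bounded, so the chain rule gives

$$\|\nabla^2\tilde F\|=O(\gamma/d+\lambda),\qquad\|\nabla^3\tilde F\|=O(\gamma/d^2+\lambda/d+\lambda^2/\gamma).$$

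Here $\lambda/d$ is the geometric mean of the other two terms and can be dropped. Convexity at $u_0$ gives $\tilde F(u)\ge-2\gamma\|u\|$. Since $R'\ge d$, the function $F=\tilde F+W_{R'}$ satisfies (4.2) and (4.3) for a suitable $C_0$.

Finally, (4.4) follows from (4.2), the bound on $g_3$, and the relations $\|v_1-v_0\|\le2t/d$ and $v_1^Te_0=-\sin\psi\le-\tan(\psi/2)\le-\chi t/d$. □

### Example 2 (Step S; proof of Theorem 2(b))

Take $\chi$ and $C_0$ from Lemma 3 for $\theta_0=\frac12\min\{\eta_1,1-\eta_2\}$, and set

$$\gamma=\frac{50C_0^2\,\epsilon}{\theta_0D},\qquad\lambda=\sqrt{\frac{H\gamma}{2C_0}},\qquad T=\frac{2\gamma}{\sqrt{c_2\chi L\lambda}}.$$

For small $\epsilon$ there is a radius $\Delta=2^{-j}\Delta_0$, with $j\ge0$ an integer, such that

$$\frac{DT}{20C_0}<\Delta^2\le\frac{DT}{5C_0}.$$

Let $g_3=\chi\gamma T/(2\Delta)$. As $\gamma\to0$, the quantities $\lambda$, $T$, $\Delta$, and $g_3$ have exact orders $\gamma^{1/2}$, $\gamma^{3/4}$, $\gamma^{3/8}$, and $\gamma^{11/8}$.

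*The subproblem.* Consider Step S for

$$B=diag(L,\lambda,0),\qquad g=(\xi\gamma,\ \gamma,\ g_3),\qquad\text{radius }\kappa\Delta, \tag{4.8}$$

where $\frac12\le\xi\le2$ and $\kappa\ge1$. The estimates below are uniform in $\xi$ and $\kappa$.

The unconstrained minimizer along $g$ has length $O(\gamma)$, so it is inside the trust region. The shift is therefore

$$\sigma=\alpha_g=\frac{\|g\|^4}{2c_2\kappa^2\Delta^2\,g^TBg}=\frac{(1+\xi^2)^2\gamma^2}{2c_2\xi^2L\kappa^2\Delta^2}\,(1+o(1))=o(\lambda).$$

The vector $(B+\sigma I)^{-1}g-g/(L+\sigma)$ is a nonzero multiple of $(0,\omega,1)$, where

$$\omega=\frac{\gamma\sigma(L-\lambda)}{g_3L(\lambda+\sigma)}=\frac{(1+\xi^2)^2}{4\xi^2}\,\frac T{\kappa^2\Delta}\,(1+o(1)). \tag{4.9}$$

So the plane consists of the steps $-(a,t,d)$ with

$$t=\omega d+\nu a,\qquad\nu=\frac{\gamma-\omega g_3}{\xi\gamma}=\frac1\xi+o(1).$$

On this plane,

$$pred=\big[(\xi+\nu)\gamma a-\tfrac12La^2\big]+(g_3+\gamma\omega)d-\tfrac12\lambda t^2. \tag{4.10}$$

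The bracket is at most $O(\gamma^2)$. Let $Q=(g_3+\gamma\omega)\kappa\Delta$. Since $Q\ge\frac12\chi\gamma T$, we have $\gamma^2=o(Q)$. The feasible point with $a=0$ and $d=\kappa\Delta/\sqrt{1+\omega^2}$ has $\lambda t^2=O(\gamma^2)$, and so gives the reduction $Q(1-o(1))$. Comparing with (4.10), we see that the computed step satisfies

$$d=\kappa\Delta(1-o(1)),\qquad pred\ge Q(1-o(1)). \tag{4.11}$$

*The choice of $\xi$.* Let $\kappa=1$. Then $Q=O(\gamma^{7/4})$, and $pred\ge0$ in (4.10) implies $a=O(\gamma^{7/8})=o(T)$. Hence $t=\omega\Delta(1+o(1))$. The optimality conditions, with a multiplier $\alpha\ge0$, are

$$(\xi+\nu)\gamma-La-\nu\lambda t=\alpha(a+\nu t),\qquad g_3+\gamma\omega-\omega\lambda t=\alpha(d+\omega t).$$

The second gives $\alpha=O(\gamma)$, and the first then gives

$$La-2\xi\gamma=\big(1/\xi-\xi+o(1)\big)\gamma.$$

This is positive at $\xi=\frac12$ and negative at $\xi=2$. Because $\omega\ne0$, $B$ is positive definite on the plane, so the step is unique and depends continuously on $\xi$. We may therefore fix $\xi$ so that $a=2\xi\gamma/L$ exactly. Necessarily $\xi=1+o(1)$.

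From now on $a,t,d$ refer to this step, and $P$ denotes its predicted reduction. Since $\xi\gamma a-\frac12La^2=0$,

$$t=T(1+o(1)),\qquad d=\Delta(1+o(1)),\qquad P=\gamma t+g_3d-\tfrac12\lambda t^2=\gamma t\big(1+\tfrac12\chi+o(1)\big).$$

*The function.* Let $\theta=\rho P/(\gamma t)$. Since $2\theta_0\le\rho\le1-2\theta_0$ and $\chi\le\theta_0$, we have $\theta\in[\theta_0,1-\theta_0]$ for small $\gamma$. Also $t/d\to0$ and $g_3d/(\gamma t)\to\chi/2$. Thus Lemma 3 applies. With its function $F$, define a function of six variables by

$$f(w,u)=\tfrac12Lw^2+F(u),\qquad x_0=(\xi\gamma/L,\ 0).$$

By (4.3), $\|\nabla^2F\|=o(1)$ and $\|\nabla^3F\|\le\frac12H+O(\gamma^{1/4})$. The number $R=d^2/t$ satisfies

$$\frac{D}{21C_0}\le R\le\frac D{5C_0}(1+o(1)).$$

Since $f(x_0)=O(\gamma^2)\le\gamma R$, (4.3) shows that $\|u\|\le2C_0R$ and $w=o(1)$ on the level set. Hence $(f,x_0)\in\mathcal F(L,H,D)$ for small $\gamma$.

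Consider the point $((-1)^k\xi\gamma/L,\ u_k)$ with $k<K$. In the orthonormal frame $((-1)^k,0)$, $(0,v_k)$, $(0,e_k)$, the gradient and Hessian there are those of (4.8), and both vanish on the orthogonal complement. So Step S with radius $\Delta$ leads exactly to $((-1)^{k+1}\xi\gamma/L,\ u_{k+1})$. The actual reduction is $\theta\gamma t=\rho P$. The step is therefore accepted, and the radius is unchanged.

*The initial radii.* It remains to show that every radius $\kappa\Delta$ with $\kappa\ge2$ is rejected at $x_0$. Mark the quantities for this radius with primes. By (4.9) and (4.11),

$$d'\ge d,\qquad\omega'd'=t(1/\kappa+o(1)),\qquad pred'\ge\gamma t(1/\kappa-o(1)).$$

Let $G=\nabla F(u_1)^Tv_0$, which equals $\gamma(1+o(1))$ by (4.4). Convexity at $u_1$ and the second part of (4.4) give

$$F(-t'v_0-d'e_0)\ge-\theta\gamma t+G(t-t').$$

Substituting $t'=\omega'd'+\nu'a'$, we obtain

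$$ared'\le\big[(\xi\gamma+G\nu')a'-\tfrac12La'^2\big]+\theta\gamma t-G(t-\omega'd')\le\gamma t\big(\theta-1+1/\kappa+o(1)\big),$$

since the bracket is at most $O(\gamma^2)=o(\gamma t)$. As $\kappa\ge2$,

$$ared'-\eta_1\,pred'\le\gamma t\Big(\theta-\frac{1+\eta_1}2+o(1)\Big).$$

This is negative, because $\theta\le\rho+\frac12\chi+o(1)$ while $\frac12(1+\eta_1)-\rho=\frac12(1-\eta_2)\ge\chi$.

The algorithm thus rejects $j$ steps and then takes the $K$ steps described above. After at most $K/2$ of these,

$$f-f_*\ge\tfrac12K\theta\gamma t\ge\frac{\theta_0\gamma R}{2C_0}\ge\frac{\theta_0\gamma D}{42C_0^2}>\epsilon.$$

Hence $N(\epsilon)\ge K/2\ge D/(42C_0^2t)$. Substituting $t=T(1+o(1))$ and the values of $T$, $\lambda$, and $\gamma$ gives $N(\epsilon)\ge c\,L^{1/2}H^{1/4}D^{7/4}\epsilon^{-3/4}$. □

## 5. Conclusions.

The failure of two-dimensional steps to be $\tau$-optimal can persist throughout a run. For the algorithm and the class of convex functions in Section 2, the worst case number of iterations has order $\epsilon^{-1}$ with Step P and $\epsilon^{-3/4}$ with Step S, compared with $O(\epsilon^{-1/2})$ for exact steps. These results are consistent with the favorable tests of Byrd, Schnabel, and Shultz [1988]. Our examples depend on $\epsilon$, and their Hessians are singular or very badly conditioned. They also use the rule that the radius is unchanged for ratios between $\eta_1$ and $\eta_2$.

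The results suggest that the decision to shift should compare $\lambda_1(B)$ with $\alpha_g$, even when $B$ can be factored without difficulty. Step M goes further by remembering one scalar. Its order of complexity is already attained by the regularized Newton methods of Mishchenko [2023] and Doikov and Nesterov [2024], which use a shift proportional to $\|g\|^{1/2}$. Its interest here is that it attains this order with two-dimensional steps, the original model, and the ordinary radius update. We have not tested Step M numerically, and it does not take the exact Newton step when that step is feasible. We also do not know whether Step S can need order $\epsilon^{-3/4}$ iterations in three, four, or five variables.
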